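# A Short Proof that Length-Lex Bounds Can Be Harder than Subset Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Law, Lee, Woo, and Walsh showed that there is a constraint on one set variable for which enforcing bounds consistency is polynomial on subset bounds but NP-hard on length-lex (LL) bounds. We give a simpler proof. Our constraint has no parameter other than the size of the universe, and it only forbids a set to contain an edge together with both of its endpoints. Subset bounds are easy because every subset of a solution is a solution. LL bounds are hard because an interval can fix both a graph and the size of an independent set. We also show that the opposite separation occurs. Hence, unless P = NP, tractability on LL bounds does not imply tractability on subset bounds, contrary to a second statement of the same authors.

## Introduction

In constraint programming, the domain of a set variable is usually too large to list, so a solver keeps two bounds on it. Gervet (1997) took these bounds under set inclusion. Gervet and Van Hentenryck (2006) took them under the length-lex (LL) ordering, which also records cardinality and lexicographic position. This information can be costly to maintain. Sellmann (2009) showed that computing the LL fixpoint of two unary constraints is NP-hard, and Yip and Van Hentenryck (2010) argued that exponential-time propagators can nevertheless pay off.

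Law et al. (2011, Theorem 1) showed that a single unary constraint can be easy on subset bounds and NP-hard on LL bounds. Theirs is the only earlier proof we know. It reduces from 3-SAT, with two elements for each Boolean variable and one for each clause. The constraint has two branches: one checks a truth assignment against the clauses, and the other accepts supersets of truth assignments so that subset bounds stay tractable. The subset propagator then works by cases. The last step needs an LL interval that fixes the clause elements. This interval is not exhibited, and obtaining it calls for renumbering those elements to come first.

We keep their idea of storing the instance in the domain, but use a constraint that is closed under taking subsets. This removes the paired literals, the consistency test on assignments, and the second branch. The propagator becomes one rule, and the reduction becomes one explicit interval.

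The other ingredients are familiar. It is folklore that independent sets are easy to find until their size is prescribed. Creignou, Olive, and Schmidt (2011) studied the related cost of enumerating Boolean solutions in order of weight. LL intervals with a fixed prefix and cardinality appear in the propagators of Van Hentenryck et al. (2008). The only result our main proof relies on is the NP-completeness of independent set.

## Background

### Set Variables

A set variable takes as its value a subset of a universe $U=\{1,\dots,n\}$. We write a set as its *characteristic word*, the string of $n$ bits whose $i$th bit is 1 iff $i$ is in the set. Running times are measured in $n$. A *solution* of a unary constraint is a set that satisfies it.

**Subset Bounds.** For $L\subseteq H\subseteq U$, the domain $[L,H]$ is $\{s \mid L\subseteq s\subseteq H\}$.

**Length-lex Ordering.** The LL ordering compares sets first by cardinality and then lexicographically as increasing lists.

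**Definition 1.** Let $s=\{s_1<\dots<s_c\}$ and $t=\{t_1<\dots<t_d\}$ be distinct. Then $s\prec t$ iff $c<d$, or $c=d$ and $s_i<t_i$ at the first index $i$ where they differ. The *LL interval* $\langle m,M\rangle$ is $\{s\subseteq U\mid m\preceq s\preceq M\}$.

When $c=d$ and $s\prec t$, this $s_i$ is the smallest element lying in just one of the two sets. Thus, sets of equal cardinality appear in the dictionary order of their characteristic words, with 1 before 0.

### Independent Sets

A set of vertices of a graph is *independent* if it does not contain both endpoints of any edge. Given a graph with $N$ vertices and an integer $1\le k\le N$, it is NP-complete to decide whether there is an independent set of cardinality $k$. This is the clique problem (Karp 1972) in the complement graph.

## Bounds Consistency

We use the standard notions for the two representations (Gervet and Van Hentenryck 2006; Gange, Stuckey, and Lagoon 2010).

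**Definition 2.** Enforcing *bounds consistency* (BC) on a unary constraint reports failure if the domain contains no solution. Otherwise, it replaces

- subset bounds by the intersection and the union of the solutions in the domain;
- LL bounds by the first and the last solution in the domain.

**Theorem 1** (Law et al. 2011). *For some constraint on a single set variable, BC can be enforced in polynomial time on subset bounds, while enforcing it on LL bounds is NP-hard.*

*Proof.* Let $V$ be a set of $N$ vertices and $P$ the set of all unordered pairs of distinct vertices. The universe is $P\cup V$, numbered from 1 to $n=\binom N2+N$ with the pairs first. The constraint on the variable $S$ is

$$\mathcal C:\qquad S\text{ contains no pair }uv\text{ together with both }u\text{ and }v.$$

It can be checked with one test per pair.

*Subset bounds.* Consider $[L,H]$. Every subset of a solution is a solution, so we fail if $L$ violates $\mathcal C$. Otherwise, $L$ is a solution and remains the lower bound. An element $e\in H$ lies in some solution in the domain iff $L\cup\{e\}$ is a solution, and we keep exactly these elements in the upper bound. This takes at most $n+1$ checks.

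*LL bounds.* Take a graph $(V,E)$ with $E\subseteq P$, and $1\le k\le N$. Let $A$ be the first $k$ vertices and $B$ the last $k$. Among the sets of cardinality $|E|+k$, those that agree with $E$ on $P$ are the ones whose words begin with a given prefix. They are therefore consecutive in dictionary order, and so

$$\langle E\cup A,\ E\cup B\rangle=\{E\cup I \mid I\subseteq V,\ |I|=k\}.$$

Now $E\cup I$ satisfies $\mathcal C$ iff $I$ is independent in $(V,E)$. Hence enforcing BC on this interval, whose bounds take polynomial time to write down, fails iff the graph has no independent set of cardinality $k$. ∎

The constraint depends only on $N$. Both $E$ and $k$ enter through the domain alone.

For example, let $V=\{a,b,c\}$ and number $ab,ac,bc,a,b,c$ from 1 to 6. For the path with edges $ab$ and $bc$, and $k=2$, the interval consists of

$$\{1,3,4,5\}\prec\{1,3,4,6\}\prec\{1,3,5,6\}.$$

Enforcing BC leaves only the middle set, which encodes the independent set $\{a,c\}$. The smallest subset domain containing these three sets is $[\{1,3\},\{1,3,4,5,6\}]$. It has lost the value of $k$ and is already bounds consistent.

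Law et al. (2011, Theorem 2) also state, with a proof sketch, that polynomial BC on LL bounds implies polynomial BC on subset bounds. The sketch converts subset bounds to LL bounds, propagates, and converts back. However, the first conversion can admit new sets, and these can be solutions when the original domain has none. The next theorem shows that the statement is false unless P = NP. It is not needed for Theorem 1. Its construction guards a formula with one extra element, as in Bessiere et al. (2007, Observation 1).

**Theorem 2.** *For some constraint on a single set variable, BC can be enforced in polynomial time on LL bounds, while enforcing it on subset bounds is NP-hard.*

*Proof.* The universe consists of a set $X$ of $N$ Boolean variables, the $O(N^3)$ clauses over $X$ with at most three literals, and one further element, which gets the largest number $n$. A set $s$ satisfies the constraint iff $n\in s$, or the assignment making exactly the variables in $s$ true satisfies all clauses in $s$. This can be checked in polynomial time.

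*Subset bounds.* For a set $F$ of clauses, $[F,F\cup X]$ contains a solution iff $F$ is satisfiable. Enforcing BC therefore decides 3-SAT.

*LL bounds.* The successor of $\emptyset$ is $\{1\}$. The successor of any other set not containing $n$ is obtained by adding 1 to its largest element. Thus, among any $n+1$ consecutive sets, one contains $n$ and is a solution. We scan $\langle m,M\rangle$ upwards from $m$ and downwards from $M$. Each scan finds a solution or exhausts the interval after at most $n+1$ sets.

Each step from a set $\{s_1<\dots<s_c\}$ takes polynomial time:

- To move up, take the last $i$ with $s_i<n-c+i$ and replace $s_i,\dots,s_c$ by consecutive integers starting at $s_i+1$. If there is no such $i$, move to $\{1,\dots,c+1\}$.
- To move down, put $s_0=0$ and take the last $i$ with $s_i>s_{i-1}+1$. Decrease $s_i$ by 1 and replace the later elements by the $c-i$ largest elements of $U$. If there is no such $i$, move to the set of the $c-1$ largest elements of $U$. ∎

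## Conclusion

We have reproved the separation of Law et al. (2011) with a constraint that only forbids a fixed family of triples. The proof rests on two observations: solutions are closed under taking subsets, and an LL interval can fix a prefix and a cardinality. We have also shown that, unless P = NP, polynomial BC on either representation does not guarantee polynomial BC on the other, even for unary constraints.
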